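# Recovering Per-Sample Gradients From One Link of a Decentralized Network Trained With Small Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive attack that recovers the individual training gradients of a whole decentralized network from the messages on one link is presented. The attacker needs neither the graph nor the initial model, and the nodes may add symmetric noise of level $\sigma$ to their gradients. We assume that the method mixes linearly at a geometric rate, that per-sample gradients are regular and nondegenerate, and that the model stays nearly fixed during observation. An inverse-polynomial step-size ensures the last condition. Under Poisson sampling, the attack finds the direction of every per-sample gradient in polynomial time, and hence every input if the first layer is affine with nonvanishing gradients. Under fixed-size sampling, with linearly independent gradients and isotropic noise, it finds the centered gradients up to scale and groups them by owner. The mixing condition is proved on every connected graph for synchronous or buffered ECL-ISVR and for asynchronous pairwise gossip. For time-invariant methods and linearly independent gradients, the worst-case number of rounds grows exactly as $\sigma^6$.

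## 1. Introduction

Decentralized learning is meant to train a shared model while the data stay private. Several features seem to serve this purpose. A node hears only its neighbors, a message blends many mini-batches, and primal-dual methods transmit dual variables instead of models.

Niwa et al. (2021) introduced one such method, Edge-Consensus Learning with Implicit Stochastic Variance Reduction (ECL-ISVR). They left open whether data can be recovered from its dual variables, and they expected that recovery would require both the initial model and long, uninterrupted observation. Later attacks reach non-neighboring nodes by solving linear equations for node-level gradients (El Mrini et al., 2024). Such equations cannot separate nodes that look alike from the attacker's position, nor samples within one node.

In this paper, we use a different source of information: the randomness of the mini-batches. In a method that follows the global gradient, each sampled gradient leaves a lasting displacement on every link. The change of a message over many rounds is therefore a random sum of all per-sample gradients in the network. Its odd cumulants ignore symmetric noise and decompose into individual samples.

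We prove three results.

1. ECL-ISVR with synchronous or buffered exchanges has this displacement property on every connected graph, with polynomial constants. So does pairwise gossip with arbitrary timing within each round (Sec. 4).
2. For any method with this property, one link reveals the directions of all per-sample gradients in polynomial time, provided that the step-size is small and the gradients are regular and nondegenerate. With fixed-size mini-batches, it reveals the centered gradients (Theorem 1).
3. For time-invariant methods, the worst-case dependence on the noise level is optimal, even among attackers who see every link (Theorem 2).

The attack does not use the initial model, and it reads only widely spaced messages. It does need a polynomially long window. In this regime, it answers the question of Niwa et al. affirmatively.

## 2. Preliminary steps

### 2.1. Network settings and symbols

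A connected graph has $N\ge2$ nodes. Node $i$ has degree $E_i$ and holds a set $\mathcal X_i$ of $n_i$ samples. Put $E=\sum_iE_i$ and $n=\sum_in_i$. Models lie in $\mathbb R^m$, start from a fixed $w^0$, and are updated with step-size $\mu>0$. Each round has $K$ inner iterations.

An *evaluation* $e=(i,s,k)$ is the gradient computation of node $i$ in round $s$ at inner iteration $k$. At the local model $w_e$ it returns

$$G_e=\frac1{B_i}\sum_{x\in\chi_e}g_x(w_e)+\lambda w_e+\xi_e. \tag{1}$$

Here $g_x$ is the possibly clipped gradient of the loss on sample $x$, $\chi_e$ is the mini-batch, $\lambda\ge0$ is the weight decay, and $\xi_e$ is added noise. Convexity is not assumed.

The observed link carries one message $Y_t$ in round $t$. Tensor norms are Frobenius norms, and $\circ$ is the entrywise product.

### 2.2. Definitions

Fix an integer $\ell\ge1$ and put $r=2\ell+1$. Let $\varepsilon$ be the target accuracy, and let $\Lambda\ge\max(2,N,K,n,m,\tau,1/\varepsilon)$, where $\tau$ is defined in (D2).

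(D1) **Sampling and noise**: All mini-batches and noise vectors are independent. The law of $\xi_e$ depends only on the node, is symmetric about zero, and satisfies $\mathbb E\|\xi_e\|^{2r}\le\sigma^{2r}$ with $\sigma\ge1$. Zero noise is allowed. One of two sampling schemes is used.

- (S1) *Poisson sampling*. Each $x\in\mathcal X_i$ enters independently with probability $q_i$, and $B_i=q_in_i$. The $r$-th cumulant of Bernoulli$(q_i)$ satisfies $|\kappa_r(q_i)|\ge1/\Lambda$. For example, $\kappa_3(q)=q(1-q)(1-2q)$.
- (S2) *Fixed-size sampling*. The mini-batch is a uniform subset of size $1\le B_i<n_i/2$. In this case we require $\ell=1$ and a noise covariance proportional to the identity.

(D2) **$\tau$-mixing**: Every local model or message $v$ formed in round $t$ can be written as

$$v=h_vw^0-\mu\sum_{e:\,s\le t}h_{v,e}G_e$$

with deterministic scalars. There are a number $\pi_0$ and weights $\pi_e=\pi_{i,k}\in[1/\tau,\tau]$ such that

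$$|h_v-\pi_0|\le\tau\exp(-t/\tau),\qquad |h_{v,e}-\pi_e|\le\tau\exp(-(t-s)/\tau).$$

The method is *time-invariant* if $h_{Y_t,e}$ depends only on $(i,k,t-s)$. Random timing that is independent of the mini-batches and noise is handled by conditioning on it.

(D3) **Regularity**: Each $g_x$ is $\Lambda$-Lipschitz, $\lambda\le\Lambda$, and $\mathbb E\|G_e\|\le\Lambda\sigma$ until observation ends.

(D4) **Nondegenerate model**: A point $w$ is nondegenerate if the following hold.

- $\|\lambda w\|\le\Lambda$, and $1/\Lambda\le\|g_x(w)\|\le\Lambda$ for all $x$.
- With $u_x=g_x(w)/\|g_x(w)\|$, the matrix with the $n$ columns $u_x^{\otimes\ell}$ has $n$-th singular value at least $1/\Lambda$.

For $\ell=1$, the second condition is quantitative linear independence. Larger $\ell$ permits $n\gg m$: by Gershgorin's theorem, it suffices that $|\langle u_x,u_y\rangle|^\ell\le1/(2n)$ for $x\ne y$.

(D5) **$\delta$-quiet window**: Rounds $s_0+1,\dots,s_0+T$ are $\delta$-quiet around a point $w^\circ$, determined by the first $s_0$ rounds, if

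$$\tau\|w^0\|\exp(-s_0/\tau)\le\mu\delta \tag{2}$$

and $\mathbb E\|w_e-w^\circ\|\le\delta$ for every evaluation in those rounds. Condition (2) asks only for a logarithmic burn-in.

## 3. Existing attacks and remaining problems

Pasquini et al. (2023) attack neighboring nodes. El Mrini et al. (2024) assume a known gossip matrix and nearly constant gradients, and recover the nodes that a linear system determines. Yu et al. (2024) study leakage in primal-dual learning. Yu et al. (2026) use lattices to recover client updates under decentralized secure aggregation, while Lam et al. (2021) separate client updates through changes in participation.

Other attacks separate samples within one observed gradient. SPEAR (Dimitrov et al., 2024) is exact for ReLU layers, but its guarantee takes time exponential in the batch size. Shariati & Alambardar Meybodi (2026) peel samples from a single FedSGD update. Wang et al. (2023) apply tensor decomposition to the gradient of a wide network at random weights. Kariyappa et al. (2023) apply independent component analysis (ICA) within one aggregated gradient.

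To our knowledge, two problems remain unsolved.

(P1) **Whole-network recovery**: There is no polynomial-time guarantee for recovering every sample of an unknown network from one link, with finite precision and added noise.

(P2) **Protection offered by noise**: It is unknown how long noise delays such an attacker, who has no prior list of candidate samples.

Our statistical tools are established ones. Cumulant methods come from ICA (Comon, 1994; Goyal et al., 2014). Anderson et al. (2014) use Poissonization to turn mixture learning into ICA, and Anderson et al. (2013) learn a simplex from third moments. The $\sigma^6$ law and moment-matching lower bounds are known in multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020). What we add is the reduction from one link of an unknown, possibly time-varying learning network to these moment problems.

## 4. Mixing of primal-dual and average consensus methods

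We absorb the public edge signs of ECL-ISVR into its dual variables. With $K\ge2$, Algorithm 2 of Niwa et al. (2021) then starts from $z=0$ and performs

$$w_i\leftarrow(1-\tfrac1K)(w_i-\mu G_e)+\tfrac1{KE_i}\sum_jz_{i|j},\qquad y_{i|j}\leftarrow2w_i-z_{i|j}. \tag{3}$$

On receiving $y_{j|i}$, node $i$ sets

$$z_{i|j}\leftarrow(1-\theta)z_{i|j}+\theta y_{j|i}, \tag{4}$$

where $\theta=1$ for PDMM-ISVR and $\theta=\frac12$ for ADMM-ISVR.

We consider two schedules. In the *synchronous* schedule, all exchanges occur at the end of the round. In the *buffered* schedule, the message formed at the end of one round travels at any time during the next and is applied at the end of that next round.

**Proposition 1.** *The following methods satisfy (D2) with $\tau=N^{O(1)}$.*

*(a) Both flavors of ECL-ISVR, synchronous or buffered, on any connected graph.*

*(b) Local SGD with pairwise model averaging on any connected graph, where each edge averages once per round at an arbitrary, data-independent time.*

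*(c) FedAvg with full participation and equal weights, where only the aggregated model is observed.*

*Cases (a) and (c) are time-invariant.*

The proof is in Appendix A. Case (c) covers secure aggregation.

## 5. Proposed attack

### 5.1. The correspondence between message increments and samples

Suppose that the model is frozen at $w^\circ$. By (D2),

$$\frac{Y_t-Y_{t+L}}{\mu}=\sum_{e:\ t<s\le t+L}\pi_eG_e+\text{boundary terms}.$$

Cumulants of independent vectors add, and odd cumulants of symmetric noise vanish. Hence the first sum has $r$-th cumulant $L\mathcal T$. Under (S1),

$$\mathcal T=\sum_i\frac{\kappa_r(q_i)}{B_i^r}\Big(\sum_k\pi_{i,k}^r\Big)\sum_{x\in\mathcal X_i}g_x(w^\circ)^{\otimes r}. \tag{5}$$

Every sample contributes one rank-one term. The topology affects only the scalar weights, and none of them vanishes.

Under (S2), let $v_x=g_x(w^\circ)-n_i^{-1}\sum_{y\in\mathcal X_i}g_y(w^\circ)$ be the centered gradient. Expanding powers and using $\sum_{x\in\mathcal X_i}v_x=0$ gives

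$$\mathcal T=\sum_i\gamma_i\sum_{x\in\mathcal X_i}v_x^{\otimes3},\qquad \mathcal C=\sum_i\alpha_i\sum_{x\in\mathcal X_i}v_xv_x^{\mathrm T}. \tag{6}$$

Here $\mathcal C$ is the sampling part of the covariance per round, and

$$\gamma_i=\frac{(n_i-B_i)(n_i-2B_i)\sum_k\pi_{i,k}^3}{B_i^2n_i(n_i-1)(n_i-2)},\qquad \alpha_i=\frac{(n_i-B_i)\sum_k\pi_{i,k}^2}{B_in_i(n_i-1)}.$$

### 5.2. Attack procedure

**Algorithm 1** One-link cumulant attack

1. Read the messages at rounds $t_b=s_0+(M+b)L$ for $b=0,\dots,M$.
2. Form the $M$ increments $Y_{t_{b-1}}-Y_{t_b}$.
3. Compute the cumulants of orders $2$ and $r$ of their empirical distribution, and divide by $L$.
4. Rescale the increments by a common positive factor so that the order-$r$ estimate has norm one.
5. Decompose the estimates as in Appendix C.

The window has length $T=2LM$. The parameters $L$ and $M$ depend only on $\ell$, the bounds $\Lambda$ and $\sigma$, and whether the method is time-invariant. The graph, timing, loss, step-size, noise law and initial model are not inputs.

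## 6. Recovery analysis

**Proof sketch**: We couple the increments to those of a frozen model. Their laws vary with the unknown timing, but their cumulant series share a term proportional to $L$, with a remainder bounded independently of $L$. The shared term factors out when the moment series are averaged. A variance bound and a stable decomposition then finish the proof. Complete proofs are in the appendices.

**Theorem 1.** *Fix $\ell$ and assume (D1)–(D3). There are a constant $C=C(\ell)$ and parameters with $T,1/\delta\le(\Lambda\sigma)^C$ for which the following holds.*

*Suppose that the window is $\delta$-quiet around $w^\circ$ and that each message is read with error at most $\mu\delta$. Then Algorithm 1 runs in time $(\Lambda\sigma)^C$. With probability at least $0.9$, if $w^\circ$ is nondegenerate, its output satisfies the following.*

***Poisson sampling**: It consists of $n$ vectors that equal the directions $u_x$ at $w^\circ$ within $\varepsilon$, up to order and signs.*

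***Fixed-size sampling**: It consists of $N$ groups, one per node. The group of node $i$ equals the vectors $v_x/(\sum_{y\in\mathcal X_i}\|v_y\|^2)^{1/2}$, $x\in\mathcal X_i$, within $\varepsilon$, up to order.*

*Moreover:*

*(i) For a time-invariant method, $T\le\Lambda^C\sigma^{4\ell+2}$ suffices.*

*(ii) If $\mu\le(\Lambda\sigma)^{-C}$, every window of length $T$ that satisfies (2) is $\delta$-quiet around the consensus model $w^\circ=\pi_0w^0-\mu\sum_{e:\,s\le s_0}\pi_eG_e$.*

Part (ii) applies to the usual tuning $\mu\propto R^{-1/2}$ once the training horizon $R$ is polynomially large. It does not require convergence. The reading precision amounts to $O(\log(\Lambda\sigma(1+\|Y_t\|/\mu)))$ bits per coordinate.

Next, suppose that the first layer is affine, as in logistic regression or a multilayer perceptron. Write each input as a vector $x$ whose last coordinate is $1$. The first-layer block of $g_x(w^\circ)$ then has the form $\beta_xx^{\mathrm T}$.

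**Corollary 1.** *In the setting of Theorem 1, suppose that $\|x\|$, $\|g_x(w^\circ)\|$ and $\|\lambda w^\circ\|$ are at most $\Lambda$, and that $\|\beta_x\|\ge1/\Lambda$. After replacing $\Lambda$ by $\Lambda^{O(1)}$ in Theorem 1, the following hold.*

*(a) The point $w^\circ$ is nondegenerate whenever the matrix with columns $(x/\|x\|)^{\otimes\ell}$ has $n$-th singular value at least $1/\Lambda$.*

*(b) Under (S1), a successful attack yields every input within $\varepsilon$.*

*(c) Under (S2), the same holds if every $x$ has two samples $y,z$ at its node such that $[\beta_x,\beta_y]$, $[\beta_x,\beta_z]$ and $[x,y,z]$ have full column rank with singular values at least $1/\Lambda$.*

Integer-valued inputs are then recovered exactly by rounding. This addresses (P1). The next theorem addresses (P2).

**Theorem 2.** *Fix $\ell$, the graph and $K$. Use either (S1) with a fixed $q$, or (S2) with $\ell=1$ and $B_i=1$. There are two data sets for mean estimation, nondegenerate at $w=0$ with $\Lambda$ independent of $\sigma$, and Gaussian noise satisfying (D1), with the following property.*

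*Let an estimator see all messages in the first $T$ rounds of any method that accesses the data only through (1). If it attains the conclusion of Theorem 1 with $\varepsilon<1/(2r)$ and probability $0.9$ on both data sets, then*

$$T\ge c\,\sigma^{4\ell+2},$$

*where $c>0$ is independent of $\sigma$.*

For a mixing method with $w^0=0$, $s_0=0$ and small $\mu$, these instances satisfy the hypotheses of Theorem 1. Thus the exponent in (i) is exact for every $\ell$.

With full batches, the same two data sets produce identical messages forever, even without added noise. On these instances, subsampling is what exposes the samples.

## 7. Conclusion

Under (D1)–(D5), a sparse topology, dual-variable messages, aggregation and symmetric noise delay per-sample recovery by only a polynomial factor. For time-invariant methods, the worst-case delay due to noise is of order $\sigma^{4\ell+2}$.

The analysis does not cover large step-sizes, random reshuffling, or ECL-ISVR with unbuffered random timing. The exponents of $\Lambda$ are not optimized, and we make no claim that the attack is practical at present training lengths.

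## References

Anderson, J., Goyal, N., and Rademacher, L. Efficient learning of simplices. *COLT*, 2013.

Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. Smoothed analysis of tensor decompositions. *STOC*, 2014.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Chung, F. *Spectral Graph Theory*. AMS, 1997.

Comon, P. Independent component analysis, a new concept? *Signal Processing*, 1994.

Dimitrov, D. I., Baader, M., Müller, M. N., and Vechev, M. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.

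El Mrini, A., Cyffers, E., and Bellet, A. Privacy attacks in decentralized learning. *ICML*, 2024.

Goyal, N., Vempala, S., and Xiao, Y. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

Kariyappa, S., et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. *ICML*, 2023.

Lam, M., et al. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*, 2021.

Maehara, T. and Murota, K. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 2011.

Niwa, K., Zhang, G., Kleijn, W. B., Harada, N., Sawada, H., and Fujino, A. Asynchronous decentralized optimization with implicit stochastic variance reduction. *ICML*, 2021.

Pasquini, D., Raynal, M., and Troncoso, C. On the (in)security of peer-to-peer decentralized machine learning. *IEEE S&P*, 2023.

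Perry, A., Weed, J., Bandeira, A. S., Rigollet, P., and Singer, A. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*, 2019.

Phong, L. T., et al. Privacy-preserving deep learning via additively homomorphic encryption. *IEEE Trans. Inf. Forensics Secur.*, 2018.

Shariati, S. and Alambardar Meybodi, M. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.

Wang, Z., Lee, J. D., and Lei, Q. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.

Yu, W., Li, Q., Lopuhaä-Zwakenberg, M., Christensen, M. G., and Heusdens, R. Provable privacy advantages of decentralized federated learning via distributed optimization. arXiv:2407.09324, 2024.

Yu, W., Ji, C., Bjerva, J., and Li, Q. When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476, 2026.

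# Supplementary material

Below, $P$ denotes a quantity $\Lambda^{O(1)}$ whose exponent depends only on $\ell$ and may change between occurrences. It never depends on $\sigma$, $L$ or $M$.

## A. Proof of Proposition 1

**(a) Round recursion.** Put $a=(1-1/K)^K\in[\frac14,\frac12]$. Let $d=0$ for the synchronous schedule and $d=1$ for the buffered one. Let $w_i(t)$ be the model at the end of round $t$, and let $z_{i|j}(t)$ be the dual variable held during that round. By (3) and (4),

$$w_i(t)=aw_i(t-1)+\frac{1-a}{E_i}\sum_jz_{i|j}(t)+f_i(t),$$

$$y_{i|j}(t)=2w_i(t)-z_{i|j}(t),\qquad z_{i|j}(t+1)=(1-\theta)z_{i|j}(t)+\theta y_{j|i}(t-d),$$

where $f_i(t)=-\mu\sum_k(1-1/K)^{K-k+1}G_{(i,t,k)}$ and the buffers start at zero. The initial model acts as an extra input $aw^0$ at every node in round 1.

Let $\phi$ be an eigenvector of the neighbor-averaging matrix, with eigenvalue $\nu\in[-1,1]$. Apply the impulse $f=\phi$ at time zero, and transform sequences by $\hat v=\sum_tv(t)\zeta^{-t}$. Put $\omega=\zeta^d(\zeta-1+\theta)/\theta$. Substitution verifies

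$$\hat w_i=\frac{(\omega^2-1)\phi_i}{D},\qquad \hat z_{i|j}=\frac{2(\omega\phi_j-\phi_i)}{D},\qquad \hat y_{i|j}=\frac{2\omega(\omega\phi_i-\phi_j)}{D},$$

where

$$D=a(1-\zeta^{-1})(\omega^2-1)+(1-a)(\omega^2-2\nu\omega+1).$$

**Modes with $|\nu|<1$.** Suppose $|\zeta|\ge1$, so that $|\omega|\ge1$. If $\omega=\pm1$, then $D=2(1-a)(1\mp\nu)\ne0$. Otherwise $\zeta\ne1$, and

$$\frac{D}{\omega^2-1}=a(1-\zeta^{-1})+(1-a)\Big[\frac{1-\nu}2\,\frac{\omega+1}{\omega-1}+\frac{1+\nu}2\,\frac{\omega-1}{\omega+1}\Big]. \tag{7}$$

The first term has positive real part, and the bracket has nonnegative real part. Hence $D\ne0$.

The polynomial $\zeta D$ has degree $2d+3\le5$ and leading coefficient $\theta^{-2}$. Its largest root modulus $\varrho(a,\nu)$ is continuous and semialgebraic on $[\frac14,\frac12]\times[-1,1]$. It is at most one, with equality only if $\nu=\pm1$.

The Łojasiewicz inequality states that if $F,H$ are continuous and semialgebraic on a compact semialgebraic set, and $F=0$ implies $H=0$, then $|F|\ge c|H|^{c'}$ for some $c,c'>0$ (Bochnak et al., 1998, Cor. 2.6.7). Therefore $1-\varrho\ge c(1-\nu^2)^{c'}$ with absolute constants.

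The spectral gap of a connected graph is at least the reciprocal of its diameter times its total degree (Chung, 1997, Lemma 1.9). Apply this to the graph if it is bipartite, and to its bipartite double cover otherwise. It gives $1-|\nu|\ge1/(4N^3)$ for all $\nu\ne\pm1$.

The transforms above are proper rational functions with bounded numerator coefficients when $\|\phi\|_\infty\le1$. Their $t$-th coefficients are thus $O((t+1)^4\max(\varrho,\frac12)^t)$. This is at most $N^{O(1)}\exp(-t/N^{O(1)})$.

**Modes with $\nu=\pm1$.** Here $\phi_j=\pm\phi_i$ on every edge, so the factor $\omega\mp1$ cancels. The denominator becomes

$$D_\pm=a(1-\zeta^{-1})(\omega\pm1)+(1-a)(\omega\mp1).$$

It is nonzero where $\omega=\mp1$. Elsewhere, divide by $\omega\pm1$ and take real parts as in (7). This shows that $D_-$ has no zero in $|\zeta|\ge1$, and that the only such zero of $D_+$ is $\zeta=1$. By compactness in $a$, all other poles stay uniformly inside the unit disc.

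The zero at $1$ is simple, with derivative $2a+(1-a)(d+1/\theta)$. For $\phi\equiv1$, all three reduced numerators equal $2$ there. Hence $w$, $z$ and $y$ converge geometrically to the same limit.

**Assembly.** Expand a unit impulse at node $i$ in eigenvectors that are orthonormal for the degree-weighted inner product. The coefficients and entries are at most $N^{O(1)}$, and the constant component is $E_i/E$. Thus (D2) holds with

$$\pi_{i,k}=(1-1/K)^{K-k+1}\,\frac{E_i}{E}\,\frac{2}{2a+(1-a)(d+1/\theta)}\in\Big[\frac1{6N^2},\,2\Big].$$

A model inside round $t$ is a convex combination of $w_i(t-1)$ and the $z_{i|j}(t)$, plus current-round gradients with coefficients at most $\mu$ in magnitude. So it also satisfies (D2).

**(b)** We use the standard variance argument. A unit impulse keeps mean $1/N$. Averaging across a difference $d_j$ lowers the sum $V$ of squared deviations by $d_j^2/2$. If a full round lowers $V$ by $A$, then $\sum_j|d_j|\le N\sqrt A$.

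Each node moves by at most $\frac12\sum_j|d_j|$ during the round, and every edge is used. Summing along a path bounds the initial range by $N\sum_j|d_j|\le N^2\sqrt A$. Hence $V\le N^5A$, and $V$ contracts by $1-N^{-5}$ in every full round. So (D2) holds with $\pi_e=1/N$ and $h_v=1$.

**(c)** Every evaluation has coefficient exactly $1/N$ once its round is aggregated, and $h_v=1$. ∎

## B. Estimation of the cumulants

Let $\Delta_b$ be the $b$-th observed increment divided by $\mu$. Let $\hat\kappa_p$ be the empirical cumulants of $\Delta_1,\dots,\Delta_M$.

**Lemma 1.** *Let $0<\eta<1$. For suitable polynomials $P$, take*

$$L=\lceil P\sigma^r/\eta\rceil,\qquad M=\lceil(PL^r\sigma^r/\eta)^2\rceil,\qquad\delta=M^{-2}.$$

*In the time-invariant case, take $L=\lceil P/\eta\rceil$ instead. Under the hypotheses of Theorem 1, with probability at least $0.95$, nondegeneracy of $w^\circ$ implies*

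$$\|\hat\kappa_r/L-\mathcal T\|\le\eta.$$

*Under (S2), it also implies $\|\hat\kappa_2/L-\mathcal C-cI\|\le\eta$ for some scalar $c$.*

**Proof. Step 1: coefficients.** Put $c_{b,e}=h_{Y_{t_b},e}-h_{Y_{t_{b-1}},e}$, where coefficients of future evaluations are zero. By (2) and the reading precision, $\Delta_b$ is within $4\delta$ of $\sum_ec_{b,e}G_e$.

We add fictitious evaluations for rounds $s\le0$. Their coefficients are defined by time invariance when it holds, and by $c_{b,e}=0$ otherwise. Summing the geometric bounds in (D2) gives

$$\sum_e\big|c_{b,e}-\pi_e\mathbf 1\{t_{b-1}<s\le t_b\}\big|\le P, \tag{8}$$

$$\sum_e|c_{b,e}|\le PL,\qquad\sum_b|c_{b,e}|\le P,\qquad\sum_{e:\,s\le s_0}|c_{b,e}|\le P\exp(-M/\tau). \tag{9}$$

**Step 2: freezing.** For $s>s_0$, define $G_e^\circ$ by (1) with $w^\circ$ in place of $w_e$, keeping the same mini-batch and noise. For $s\le s_0$, use fresh mini-batches and noise. Put $\Delta_b^\circ=\sum_ec_{b,e}G_e^\circ$.

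Given the first $s_0$ rounds, the $G_e^\circ$ are independent, and their laws depend only on the node. Let $\mathcal A$ be the event that $w^\circ$ is nondegenerate. On $\mathcal A$, the conditional $L^{2r}$ norm of $G_e^\circ$ is at most $P\sigma$. So there is a number $S=PL\sigma$ bounding the conditional $L^{2r}$ norms of all $G_e^\circ$ and $\Delta_b^\circ$.

Inside the window, $\|G_e-G_e^\circ\|\le P\|w_e-w^\circ\|$. Together with (D3), (D5) and (9), this gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\Delta_b-\Delta_b^\circ\|\big]\le P\big(L\delta+\sigma\exp(-M/\tau)\big).$$

Sum over $b$ and apply Markov's inequality. Except with probability $0.01$, the event $\mathcal A$ implies

$$\max_b\|\Delta_b-\Delta_b^\circ\|\le S/\sqrt M. \tag{10}$$

From now on, we condition on a history in $\mathcal A$.

**Step 3: bias.** Let $\bar m_p=M^{-1}\sum_b\mathbb E(\Delta_b^\circ)^{\otimes p}$, and let $\bar\kappa_p$ be the cumulants belonging to these moments. We use formal power series in a vector $\vartheta$, truncated after degree $r$. Let $\kappa_p^{(i)}$ be the $p$-th cumulant of $G_e^\circ$ at node $i$. By independence,

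$$\log\mathbb E\exp\langle\vartheta,\Delta_b^\circ\rangle=L\psi(\vartheta)+\rho_b(\vartheta).$$

The order-$p$ tensor of $\psi$ is $\sum_{i,k}\pi_{i,k}^p\kappa_p^{(i)}$, which equals $\mathcal T$ for $p=r$. The order-$p$ tensor of $\rho_b$ is

$$\sum_e\big(c_{b,e}^p-\pi_e^p\mathbf 1\{t_{b-1}<s\le t_b\}\big)\kappa_p^{(i)}.$$

By (8), its norm is at most $P\sigma^p$, whatever the value of $L$. The cumulant series of the averaged moments is exactly

$$L\psi+\log\Big(\frac1M\sum_b\exp\rho_b\Big).$$

The order-$r$ part of the second term consists of averages of products whose orders sum to $r$. Hence

$$\|\bar\kappa_r-L\mathcal T\|\le P\sigma^r. \tag{11}$$

In the time-invariant case, all $\rho_b$ coincide and the second term is $\rho_1$. Since $r$ is odd, the noise does not contribute to $\kappa_r^{(i)}$. The right side of (11) therefore improves to $P$.

Under (S2), the same bounds hold for $\bar\kappa_2-L\mathcal C$ modulo a multiple of $I$. This is because the noise part of each $\kappa_2^{(i)}$ is such a multiple.

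**Step 4: variance.** Fix $p\le r$ and let $F=\sum_b(\Delta_b^\circ)^{\otimes p}$. We use

$$\|u^{\otimes p}-v^{\otimes p}\|\le p\|u-v\|(\|u\|+\|v\|)^{p-1}. \tag{12}$$

By (12) and Hölder's inequality, resampling one $G_e^\circ$ changes $F$ by $O(S^p\sum_b|c_{b,e}|)$ in $L^2$. The Efron–Stein inequality, applied to each entry, and (9) give

$$\mathbb E\|F-\mathbb EF\|^2\le O(S^{2p})\sum_e\Big(\sum_b|c_{b,e}|\Big)^2\le PLMS^{2p}.$$

With probability at least $0.98$, we therefore have $\|F/M-\bar m_p\|\le S^p\sqrt{PL/M}$ for every $p\le r$, and also $M^{-1}\sum_b\|\Delta_b^\circ\|^r=O(S^r)$. By (10) and (12), the same moment error bound holds for the observed increments.

A cumulant of order $p$ is a fixed polynomial in the moments, with total order $p$ in every term. Since $\|\bar m_p\|\le S^p$ and $PL/M\le1$, it follows that

$$\|\hat\kappa_p-\bar\kappa_p\|/L\le PL^r\sigma^r/\sqrt M\qquad(p\le r).$$

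The choices of $L$ and $M$ make this error and the bias from Step 3 each at most $\eta/2$. ∎

## C. Decomposition and proof of Theorem 1

**Lemma 2.** *If $w^\circ$ is nondegenerate, the estimates of Lemma 1 with a suitable $\eta=1/P$ yield the outputs of Theorem 1 in polynomial time, with probability at least $0.95$.*

**Proof under (S1).** We use the robust form of Jennrich's algorithm (Bhaskara et al., 2014, Theorem 2.3). Consider a tensor $\sum_{x=1}^na_x\otimes b_x\otimes c_x$ with these properties:

- the matrices $[a_x]$ and $[b_x]$ have full column rank and condition number at most $\kappa$;
- all factor norms lie in $[1/\kappa,\kappa]$;
- the directions of the $c_x$ are pairwise $1/\kappa$ apart, up to sign.

Given $n$ and this tensor with error $\varepsilon'/\mathrm{poly}(\kappa,\text{dimensions})$, the algorithm finds each rank-one term within $\varepsilon'$ in polynomial time, with probability $0.99$.

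By (5), $\mathcal T=\sum_x\gamma_xu_x^{\otimes\ell}\otimes u_x^{\otimes\ell}\otimes u_x$ with $1/P\le|\gamma_x|\le P$. Condition (D4) bounds the first two condition numbers. It also gives $\|u_x\pm u_y\|\ge1/(\ell\Lambda)$, since the $\ell$-th tensor power is $\ell$-Lipschitz on unit vectors.

It remains to find $n$. The Gram matrix of the $u_x^{\otimes(\ell+1)}$ is the entrywise product of the Gram matrix of the $u_x^{\otimes\ell}$ and a correlation matrix. So its least eigenvalue is at least $\Lambda^{-2}$. The $m^\ell\times m^{\ell+1}$ flattening of $\mathcal T$ thus has rank $n$, with nonzero singular values at least $1/P$. Thresholding finds $n$.

Finally, the leading left singular vector of the $m\times m^{r-1}$ flattening of each recovered term gives $\pm u_x$.

**Proof under (S2).** Here $n_i\ge3$ and $\alpha_i,\gamma_i\in[1/P,P]$. We describe the procedure for exact inputs and record every spectral gap that it uses.

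*Whitening.* By (D4), the only linear relations among the $v_x$ are the $N$ within-node sums. Thus $\mathcal C$ has rank $n-N<m$, with nonzero eigenvalues in $[1/P,P]$. Subtracting the least eigenvalue of $\mathcal C+cI$ recovers $\mathcal C$.

On its range $V$, put $\tilde u_x=\sqrt{\alpha_i}\,\mathcal C^{-1/2}v_x$. Then $\sum_x\tilde u_x\tilde u_x^{\mathrm T}=I_V$. We may therefore identify $V$ isometrically with the vectors in $\mathbb R^n$ that sum to zero on each node. In this identification, $\tilde u_x$ is column $x$ of $\Pi_i=I-\mathbf 1\mathbf 1^{\mathrm T}/n_i$, the centering projector on node $i$.

Contracting the whitened tensor with $a\in V$ gives

$$M_a=\sum_i\tilde\gamma_i\,\Pi_i\,\mathrm{diag}(a)\,\Pi_i,\qquad\tilde\gamma_i=\gamma_i\alpha_i^{-3/2}\in[1/P,P].$$

*Finding the nodes.* We compute the symmetric matrices that commute with all $M_a$, following the idea of Maehara & Murota (2011). Let $a_1,a_2,\dots$ be an orthonormal basis of $V$. For symmetric $X$ on $V$, put $X_i=\Pi_iX\Pi_i$, and let $\mathrm{Diag}\,X_i$ be its diagonal part. Since $\sum_ja_ja_j^{\mathrm T}=\sum_i\Pi_i$,

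$$\sum_jM_{a_j}XM_{a_j}=\sum_i\tilde\gamma_i^2\,\Pi_i\big(\mathrm{Diag}\,X_i-X_i/n_i\big)\Pi_i.$$

In particular,

$$\sum_jM_{a_j}^2=\sum_i\tilde\gamma_i^2(1-2/n_i)\Pi_i. \tag{13}$$

The computable quadratic form $Q(X)=\sum_j\|XM_{a_j}-M_{a_j}X\|^2$ therefore equals

$$2\sum_i\tilde\gamma_i^2\Big[(1-\tfrac2{n_i})\|\Pi_iX(I-\Pi_i)\|^2+(1-\tfrac1{n_i})\|X_i\|^2-\|\mathrm{Diag}\,X_i\|^2\Big].$$

The nonzero squared singular values of $X_i\mapsto\mathrm{Diag}\,X_i$ are the eigenvalues of

$$\Pi_i\circ\Pi_i=(1-2/n_i)I+\mathbf 1\mathbf 1^{\mathrm T}/n_i^2.$$

The largest is $1-1/n_i$, attained only at multiples of $\Pi_i$. The others are $1-2/n_i$. Hence $Q$ has kernel $\mathrm{span}\{\Pi_i\}$ and spectral gap at least $2\min_i\tilde\gamma_i^2/n$.

Project a standard Gaussian symmetric matrix onto this kernel. The result is $\sum_ic_i\Pi_i$, with independent Gaussian $c_i$ of variance $1/(n_i-1)$. With probability $0.99$, these values are $1/P$ apart, so the eigenspaces give the $\Pi_i$. Their ranks give the $n_i$, and (13) gives the positive numbers $\tilde\gamma_i$.

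*Finding the samples.* Draw a standard Gaussian $a$ in the range of $\Pi_i$, and form

$$\begin{pmatrix}M_a/\tilde\gamma_i&a/\sqrt{n_i}\\a^{\mathrm T}/\sqrt{n_i}&0\end{pmatrix}.$$

This is $\mathrm{diag}(a)$ written in the decomposition $\mathrm{range}(\Pi_i)\oplus\mathrm{span}(\mathbf 1)$. With probability $0.99$, its eigenvalues are $1/P$ apart for all nodes. Its unit eigenvectors are $(\tilde u_x,1/\sqrt{n_i})$, with signs fixed by the last coordinate. Then $\mathcal C^{1/2}\tilde u_x=\sqrt{\alpha_i}\,v_x$, and normalizing within each group gives the required output.

*Stability.* Except with probability $0.01$, all Gaussian draws have norm at most $P$. The procedure has a bounded number of stages. Each stage is a product of tensors of norm at most $P$, an inverse or square root on a spectrum bounded below by $1/P$, or a spectral projection of a symmetric operator across a gap of at least $1/P$. By the Weyl and Davis–Kahan inequalities, each stage amplifies sufficiently small errors by at most $P$, and thresholding finds the correct ranks. So $\eta=1/P$ suffices. ∎

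**Proof of Theorem 1.** The flattening bound under (S1), and (13) under (S2), give $1/P\le\|\mathcal T\|\le P$. Step 4 of Algorithm 1 therefore removes the unknown $\mu$ and rescales the $\Delta_b$ by a factor in $[1/P,P]$. This preserves the bounds used in Lemma 2.

Apply Lemma 1 with the $\eta$ required by Lemma 2. The total failure probability is at most $0.1$. The quantities $T=2LM$, $1/\delta$ and the running time are polynomial in $\Lambda\sigma$. In the time-invariant case, $L\le P$ and $M\le P\sigma^{2r}$. Since $2r=4\ell+2$, this proves (i).

For (ii), subtract the stated $w^\circ$ from the representation of $w_e$ in (D2). Evaluations before the window have coefficients of total magnitude at most $P$. Those inside it have total magnitude at most $PT$. By (2) and (D3),

$$\mathbb E\|w_e-w^\circ\|\le\mu\delta+\mu PT\sigma.$$

This is at most $\delta$ when $C$ is large enough. ∎

## D. Proof of Corollary 1

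(a) Let $\Gamma_g$, $\Gamma_\beta$ and $\Gamma_x$ be the Gram matrices of the gradients, the $\beta_x$ and the inputs. Restricting to the first layer gives $\Gamma_g\succeq\Gamma_\beta\circ\Gamma_x\succeq0$. By the Schur product theorem,

$$\Gamma_g^{\circ\ell}\succeq\Gamma_\beta^{\circ\ell}\circ\Gamma_x^{\circ\ell}\succeq\lambda_{\min}(\Gamma_x^{\circ\ell})\,\min_x\|\beta_x\|^{2\ell}\,I\succeq I/P.$$

Normalizing the gradients costs another factor $P$.

(b) The first-layer block of $\pm u_x$ is $A=c\beta_xx^{\mathrm T}$ for a scalar $c$. Its last column $a=c\beta_x$ has norm at least $\Lambda^{-2}$. Thus $x=A^{\mathrm T}a/\|a\|^2$, and this formula amplifies small errors by at most $P$. This use of the bias column is due to Phong et al. (2018).

(c) Within a group, the difference between the outputs for $x$ and $y$ has first-layer block proportional to $\beta_xx^{\mathrm T}-\beta_yy^{\mathrm T}$. Whenever this block has rank two, its row space is $\mathrm{span}\{x,y\}$. Any two distinct planes obtained in this way from $x$ meet in the line through $x$.

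By hypothesis, some pair $y,z$ makes both second singular values, and the angle between the planes, at least $1/P$. We search all pairs, choose the best-conditioned one, intersect its planes, and scale the last coordinate to one. ∎

## E. Proof of Theorem 2

Use the loss $-\langle x,w\rangle$ with $\lambda=1$, so that $g_x=-x$. Node 1 holds one of the two sets

$$\mathcal X^\pm=\big\{(1,\pm\cos\tfrac{2\pi k}r,\pm\sin\tfrac{2\pi k}r,0,\dots,0):k=1,\dots,r\big\}.$$

Every other node holds three standard basis vectors in coordinates of its own.

**Nondegeneracy and separation.** Trigonometric polynomials of degree at most $\ell$ interpolate arbitrary values at $2\ell+1$ distinct angles. Hence the $\ell$-th tensor powers of the samples are linearly independent, and (D4) holds at $w=0$ with $\Lambda$ independent of $\sigma$.

Since $r$ is odd, the two polygons differ by a rotation of $\pi/r$. Their target vectors in Theorem 1 are more than $1/r$ apart. So no output is correct for both data sets.

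**Matching moments.** A trigonometric polynomial of degree less than $r$ has the same average over both polygons. Hence $\sum_{x\in\mathcal X^\pm}x^{\otimes p}$ does not depend on the sign for $p<r$.

It follows that the mini-batch term of node 1 has the same cumulants of order less than $r$ in both cases. Under (S1), this follows from the formula in (5), applied at order $p$. Under (S2) with $B_1=1$, the moments agree directly. Subtract the common mean, and call the resulting vectors $Z^\pm$. They have equal moments below order $r$ and are bounded by some $\rho$ independent of $\sigma$.

**Divergence.** Take noise $\mathcal N(0,\varsigma^2I)$ with $\varsigma=\sigma/\sqrt{m+2r}$. This satisfies (D1). We may assume $\varsigma\ge\rho$, since otherwise the claim follows by decreasing $c$.

Let $\varphi$ be the noise density, and let $p_\pm$ be the densities of $Z^\pm+\xi$. Jensen's inequality gives $p_-\ge\varphi\exp(-\rho^2/(2\varsigma^2))$. We also have

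$$\int\frac{\varphi(u-z)\varphi(u-z')}{\varphi(u)}\,du=\exp\big(\langle z,z'\rangle/\varsigma^2\big).$$

Expanding this exponential gives

$$\chi^2(p_+\|p_-)\le\exp(\tfrac12)\sum_{p\ge r}\frac{\|\mathbb E(Z^+)^{\otimes p}-\mathbb E(Z^-)^{\otimes p}\|^2}{p!\,\varsigma^{2p}}\le2(\rho/\varsigma)^{2r}.$$

All messages are functions of the independent vectors $G_e-\lambda w_e$ and of randomness that is independent of the data. Only the $KT$ vectors of node 1 differ in law between the two data sets.

Relative entropy is additive and is at most $\chi^2$. By Pinsker's inequality, the total variation distance between the two transcripts is therefore at most $\sqrt{KT}\,(\rho/\varsigma)^r$. Success with probability $0.9$ on both data sets requires distance at least $0.8$. Hence

$$T\ge\frac{0.64}{K}\,(\varsigma/\rho)^{2r}=c\,\sigma^{4\ell+2}.\qquad∎$$
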